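# Makespan minimization in switched max-plus linear-dual inequalities: limits to improving on exhaustive search

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zorzenon, Zaiets and Raisch model flow shops with time windows by switched max-plus linear-dual inequalities (SLDIs), and minimize the makespan by evaluating a closed formula on all $J!$ job orders. We study how much of this search can be avoided. For every $\varepsilon>0$, large $J$ and at least $J^{c(\varepsilon)}$ machines, every circuit of maxima, minima and additions that computes the minimal makespan has at least $(J!)^{1-\varepsilon}$ gates. This bound is unconditional. For unrestricted algorithms and SLDIs with unary data, the best exponent of $J!$ equals the best exponent for a satisfiability problem on switching networks. Small shops are easier. With $n=o(J)$ events per job, time $(J!)^{1/2+o(1)}$ suffices, and for machines in series so does $2^{O(nJ)}$, up to polynomial factors. No-wait sections and batching limit both bounds: with $O(\log J)$ machines the exponent is at least that of Subset Sum, and the second bound is optimal unless Subset Sum has subexponential algorithms.

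## 1 Introduction

A production plan for a flow shop consists of an order of the jobs and a timing of their operations. In plants such as bakeries the timing is confined to windows, because dough cannot wait indefinitely and ovens are loaded in batches. Zorzenon, Zaiets and Raisch [1] describe such plants by SLDIs [2] and obtain a closed max-plus formula for the makespan of a fixed order. They then try all $J!$ orders of the $J$ product types. This step dominates the running time, and in their case study it exceeds the available time at $J=11$.

In this paper, we ask how far the factor $J!$ can be reduced. The answer depends on the number $n$ of events per job, which is twice the number $M$ of machines. When $M$ is a large polynomial in $J$, no fixed sequence of max-plus and dual operations lowers the exponent of $J!$ appreciably (Theorem 1). An unrestricted algorithm that lowers it would also beat exhaustive search for satisfiability (Theorems 2 and 3). When $n=o(J)$, about the square root of $J!$ is enough, and for fixed $n$ a single exponential is enough (Theorem 5). The batching constraints of [1] tie both of these bounds to Subset Sum (Theorem 4).

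Exact algorithms faster than $J!$ are known for special shops. Pure no-wait shops are travelling salesman problems (see [3]), and hence take $2^J$ steps up to a polynomial factor. Three-machine shops without windows take $3^J$ steps [4]. The problem of ordering max-plus matrices is polynomial for triangular $2\times2$ matrices and NP-hard for $3\times3$ matrices (see [5]). The closest lower bounds we know are $2^{\Omega(J)}$ for three machines [6] and $2^{\Omega(J\log J)}$ for permutation constraint satisfaction [7]. Both assume the Exponential Time Hypothesis, refutations of which were announced in October 2026 (see [8]). We use neither that hypothesis nor its strong form for bounded clause width. To our knowledge, no superexponential lower bound for flow shop sequencing was known, in either of our models.

Section 2 fixes the models of computation, and Section 3 states the results. Section 4 constructs the hard shops and returns to the bakery. Section 5 lists the remaining gaps. The Appendix contains the circuit argument and the algorithms.

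**Notation.** We write $[a,b]_{\mathbb Z}$ for $\{a,\dots,b\}$ and $\overline{\mathbb R}$ for $\mathbb R\cup\{\pm\infty\}$. Logarithms have base 2. The symbol $O^*$ hides factors polynomial in the input length. Data are integers, written in binary unless stated otherwise.

## 2 Preliminaries

### 2.1 Max-plus algebra and monotone circuits

On $\overline{\mathbb R}$, let $\oplus=\max$ and $\boxplus=\min$. Let $\otimes$ and $\boxtimes$ be addition, with $-\infty$ absorbing for $\otimes$ and $+\infty$ absorbing for $\boxtimes$. Matrix products use the pairs $(\oplus,\otimes)$ and $(\boxplus,\boxtimes)$, and $\preceq$ is the entrywise order.

A *monotone circuit* [9] is an acyclic network whose sources are inputs or constants. Each gate computes an arbitrary nondecreasing function of two earlier values. All four operations above are nondecreasing. Hence every fixed sequence of them, with free reuse of intermediate results, is a monotone circuit.

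### 2.2 Precedence graphs

The precedence graph of a system $x_i-x_l\ge A_{il}$ has an arc from $l$ to $i$ of weight $A_{il}$ for every finite entry. We use the following standard facts [10].

- The system is solvable if and only if no cycle has positive weight.
- In that case, the minimum of $x_i-x_l$ is the largest weight $(A^*)_{il}$ of a path from $l$ to $i$. Values prescribed on some nodes extend to a solution if and only if they satisfy $x_i-x_l\ge(A^*)_{il}$.
- If, in addition, all nodes are reachable from a root, there is a spanning tree of maximum-weight paths from the root. The weights of these paths form a solution.

### 2.3 Reference problems

*Binary programming* asks whether a system of linear inequalities has a solution in $\{0,1\}^N$. It contains CNF satisfiability. The *CNF hypothesis* [11] states that, for no $\varepsilon>0$, CNF formulas of unrestricted clause width can be decided in time $O^*(2^{(1-\varepsilon)N})$. It is not affected by the announced refutations [8].

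A *switching network* is an acyclic digraph with a source and a sink, whose arcs are labelled by literals in $N$ variables or by the constant true. *Blocking* asks for an assignment under which every source–sink path contains a false literal. It contains satisfiability of Boolean formulas and of branching programs, whose hardness is a much weaker assumption than the CNF hypothesis [12].

In *$q$-Subset Sum* we are given $N$ lists of $q$ nonnegative integers and a target. We must choose one entry from each list so that the sum equals the target. The case $q=2$ is Subset Sum. Meeting in the middle takes time $O^*(q^{N/2})$ [13]. For $q=2$ the exponent $1/2$ was recently lowered [14], to $0.49$ in [15].

## 3 Scheduling problems in the max-plus algebra

### 3.1 Switched max-plus linear-dual inequalities

There are $J$ jobs, each with its own mode. For an order $w=(w_1,\dots,w_J)$, the event times $x(1),\dots,x(J)\in\mathbb R^n$ must satisfy

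$$
\begin{aligned}
A^0_{w_k}\otimes x(k)&\preceq x(k)\preceq B^0_{w_k}\boxtimes x(k) &&(k\le J),\\
A^1_{w_k}\otimes x(k)&\preceq x(k+1)\preceq B^1_{w_k}\boxtimes x(k) &&(k<J).
\end{aligned}\tag{1}
$$

As in [1], these inequalities include the conditions of a permutation flow shop,

$$x_{i+1}(k)\ge x_i(k),\qquad x_i(k+1)\ge x_i(k).\tag{2}$$

The precedence graph of (1) has nodes $(i,k)$. Those with the same $k$ form *column* $k$. The inequalities with index $k$, and their arcs, *belong to* job $w_k$.

The makespan $\mu(w)$ is the minimum of $x_n(J)-x_1(1)$, or $+\infty$ if (1) has no solution. The order *meets* a deadline $T$ if $\mu(w)\le T$. To *solve* an instance is to compute $\min_w\mu(w)$. The method of [1] does this with $O(J!\,Jn^3)$ operations.

### 3.2 Lines and shops

An SLDI is a *line* if its inequalities link $x_i(k)$ only with $x_{i+1}(k)$, $x_i(k+1)$ and $x_{i-1}(k+1)$. Its precedence graph then lies in a triangulated grid, so it is planar. All constraints of the bakery in [1] have this form.

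Our hard instances are mostly lines of a simple kind, which we call *shops*. A shop has $M$ machines in series, and its $n=2M$ events are the entries to and exits from the machines. Each machine processes one job at a time in the order $w$, and job $j$ takes time $\tau_{mj}\ge0$ on machine $m$. Two kinds of upper bounds may be added.

- A *no-wait* constraint forces every job to enter machine $m+1$ as it leaves machine $m$.
- An *idle bound after job $j$* on machine $m$ forces the next job to enter as $j$ leaves.

On a machine with zero processing times, idle bounds make consecutive jobs pass simultaneously. This is the batching constraint of the oven in [1].

A shop with neither kind of bound is *plain*. It is the classical permutation flow shop, and

$$\mu(w)=\max_{1=k_0\le k_1\le\dots\le k_M=J}\ \sum_{m=1}^M\ \sum_{k=k_{m-1}}^{k_m}\tau_{m,w_k}.\tag{3}$$

We call the set of pairs $(m,w_k)$ in one such sum a *staircase*.

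### 3.3 Lower bounds

On plain shops, the formula of [1] followed by a minimum over all orders is a monotone circuit with $O(J!\,JM^3)$ gates. Its exponent is optimal.

**Theorem 1.** For every $\varepsilon>0$ there is a constant $c$ such that the following holds for all sufficiently large $J$ and all $M\ge J^c$. Every monotone circuit that computes the minimal makespan of plain shops with $J$ jobs and $M$ machines from their processing times has at least $(J!)^{1-\varepsilon}$ gates.

Theorem 1 does not cover methods that branch on the data, such as branch and bound. The next three theorems cover all algorithms, by means of reductions.

**Theorem 2.** If plain shops can be solved in time $O^*((J!)^\alpha)$, then binary programming can be decided in time $O^*(2^{(\alpha+o(1))N})$. In particular, $\alpha<1$ contradicts the CNF hypothesis.

For general SLDIs, where $B^1$ may have finite entries, there is an exact characterization.

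**Theorem 3.** Let $\alpha>0$. SLDIs with entries written in unary can be solved in time $O^*((J!)^{\alpha+o(1)})$ if and only if Blocking can be decided in time $O^*(2^{(\alpha+o(1))N})$.

With no-wait constraints and batching, very few machines already give hard instances.

**Theorem 4.**

(a) For every fixed $q\ge2$ there is a constant $c_q$ with the following property. If shops with $M\le c_q\log J$ can be solved in time $O^*((J!)^\alpha)$, then $q$-Subset Sum can be decided in time $O^*(q^{(\alpha+o(1))N})$.

(b) Fix $r\ge1$. If shops with $12r+14$ machines can be solved in time $O^*(2^{\gamma J})$, then Subset Sum can be decided in time $O^*(2^{\gamma N/r})$.

### 3.4 Upper bounds

The following theorem, proven in the Appendix, shows that the hard instances cannot be made much smaller.

**Theorem 5.**

(a) Lines can be solved in time $O^*(2^{O(nJ)})$, and general SLDIs in time $O^*((2n)^{O(nJ)})$.

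(b) For every fixed $\eta>0$, general SLDIs can be solved in time $O^*(n^{5n}(J!)^{1/2+\eta})$. This is $O^*((J!)^{1/2+o(1)})$ when $n=o(J)$.

**Remark 6.** It is observed in [1] that imposing no-wait everywhere simplifies scheduling. Theorem 4 quantifies the difference. Pure no-wait shops take time $O^*(2^J)$ for every $M$. Once waiting and batching are allowed between no-wait sections, the base grows exponentially with $M$, unless Subset Sum has $O^*(2^{\varepsilon N})$ algorithms for all $\varepsilon>0$.

## 4 Hard shops

We first show how to impose several deadlines on one order. We then encode the three reference problems.

### 4.1 Several deadlines in one shop

**Lemma 7.** Let $\mathcal S_1,\dots,\mathcal S_d$ be shops on the same $J$ jobs, with deadlines $T_i\ge0$. Assume that every order meeting all deadlines ends with a job after which no shop has an idle bound. By adding two jobs and $2d+4$ machines, we can join these shops into one shop with a deadline $D$. Some order meets $D$ if and only if some order of the original jobs meets every $T_i$. The new processing times and $D$ depend only on $J$ and the $T_i$. If all $\mathcal S_i$ are plain, so is the result.

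*Proof.* Put $H=J+\max_iT_i$, $D=(d+1)H$ and $T_0=T_{d+1}=0$. Arrange the machines as

$$E'_0,\ F,\quad E_1,\mathcal S_1,E'_1,\quad\dots,\quad E_d,\mathcal S_d,E'_d,\quad F',\ E_{d+1},$$

with waiting allowed before and after each new machine. A new job, the *opener*, takes time $H$ on every $E_i$. A second new job, the *closer*, takes time $H-T_i+T_{i+1}$ on $E'_i$. The original jobs take time 1 on $F$ and on $F'$. All other new times are zero, and no idle bounds are added.

Consider a schedule within $[0,D]$. Each new job has total processing time $D$, so it starts at 0 and never waits. The opener passes $F$ at time 0, so it precedes all other jobs. The closer passes $F'$ at time $D$, so it follows all original jobs. The opener passes $\mathcal S_i$ at time $iH$, and the closer passes it at time $iH+T_i$. The original jobs therefore traverse $\mathcal S_i$ within an interval of length $T_i$.

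Conversely, let $w$ meet all $T_i$. Schedule the opener first and the closer last, both starting at 0 and never waiting. Let the original jobs, in the order $w$, pass

- $E'_0$ at time 0, and $F$ during $[0,J]$;
- $E_i$ at time $iH$, $\mathcal S_i$ within $[iH,iH+T_i]$, and $E'_i$ at time $iH+T_i$;
- $F'$ during $[D-J,D]$, and $E_{d+1}$ at time $D$.

Since $H\ge J+T_i$, these times increase along the machines and lie between those of the two new jobs. No idle bound follows the opener or the last job of $w$, so the schedule is consistent. ∎

### 4.2 Plain shops

For large $J$, put

$$b=\lfloor\log(J/\log J)\rfloor,\qquad Q=2^b,\qquad G=J-Q-1,\qquad N=Gb.\tag{4}$$

Then $N=(1+o(1))\log J!$. An instance with any given number of variables can be padded to this form while increasing that number by a factor $1+o(1)$.

Split $N$ binary variables into $G$ groups of $b$, and read group $g$ as a number $\beta_g\in[0,Q-1]_{\mathbb Z}$. After adding constants, a linear inequality becomes

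$$\sum_{g=1}^G v_g(\beta_g)\le T,\qquad v_g\ge0.\tag{5}$$

We may assume $T\ge0$, since otherwise it has no solution.

We use one job for each group, called an *item*, and *separators* $s_1,\dots,s_{Q-1}$. An order assigns to item $g$ the number $\beta_g$ of separators that precede it. Encoding values by positions in a permutation is a familiar device; see [7].

**Proposition 8.** From $d\ge1$ inequalities (5) one can construct, in polynomial time, a plain shop with $J$ jobs and $O(dQ)$ machines, and a deadline that can be met if and only if the inequalities have a common solution.

*Proof.* For each $\beta\in[1,Q-2]_{\mathbb Z}$, take a two-machine shop in which $s_\beta$ has times $(0,1)$, $s_{\beta+1}$ has times $(1,0)$, and all other times are zero. It meets deadline 1 exactly when $s_\beta$ precedes $s_{\beta+1}$. Together these shops force the separators into increasing order. Every vector $(\beta_g)$ arises from such an order.

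For an inequality (5), take a shop with machines $0,\dots,Q-1$ and put $W=1+\sum_{g,\beta}v_g(\beta)$. Item $g$ takes time $v_g(\beta)$ on machine $\beta$. Separator $s_\beta$ takes time $W$ on machines $\beta-1$ and $\beta$, and zero elsewhere.

Let the separators be in increasing order. Exactly one staircase contains all $2(Q-1)$ separator operations of length $W$, namely the one that steps from machine $\beta-1$ to machine $\beta$ at $s_\beta$. It meets item $g$ only on machine $\beta_g$. Any other staircase has weight less than $2(Q-1)W$. By (3),

$$\mu(w)=2(Q-1)W+\sum_g v_g(\beta_g).$$

Give this shop the deadline $2(Q-1)W+T$, and join all the shops by Lemma 7. The number of jobs is $G+(Q-1)+2=J$. ∎

Theorem 2 follows from Proposition 8 and (4). For Theorem 1 we also need a hard family of clauses, which is constructed in the Appendix.

**Proposition 9.** For every $\delta\in(0,1/2)$ and all sufficiently large $N$, there is a list of $d=N^{O(1/\delta^2)}$ clauses in $N$ variables with the following property. Let $y\in\{0,1\}^d$ select a sublist. Any monotone circuit whose output on every unsatisfiable selection exceeds its output on every satisfiable selection has at least $2^{(1-2\delta)N-1}$ gates.

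*Proof of Theorem 1.* Assume $\varepsilon<1$, choose $N$ by (4), and apply Proposition 9 with $\delta=\varepsilon/3$. Write each clause in the form (5), with $v_g$ counting its false literals in group $g$. Apply Proposition 8. For a suitable $c$ the result has at most $J^c$ machines, and we pad it to $M$ machines with zero times.

Now multiply all processing times in the shop of clause $i$ by $y_i$, leaving the deadlines unchanged. If $y_i=0$, that shop meets its deadline in every order. The minimal makespan is thus at most $D$ exactly when the selected clauses are satisfiable.

Each processing time is a constant or a nondecreasing function of one $y_i$. These functions can be absorbed into the gates that read them. A circuit for the minimal makespan therefore yields a circuit as in Proposition 9 with the same number of gates. Finally, $2^{(1-2\delta)N-1}\ge(J!)^{1-\varepsilon}$ for large $J$. ∎

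### 4.3 General SLDIs

Upper bounds between consecutive jobs let a path in the precedence graph run backwards through the order. It can then read the same job many times.

*Proof of Theorem 3.* Take a network with source $u_0$ and sink $u_1$. We may assume that all its nodes are reachable from $u_0$. Use the items and separators of Section 4.2 as jobs.

For an arc $e$, let $g(e)$ be the group containing its variable, or any group if its label is constant. Let $\chi_e(\beta)$ be 1 if the label is false when that group has value $\beta$, and 0 otherwise. Introduce also a *counter* $e_0$, treated as an arc with tail $u_0$ and no head, with $\chi_{e_0}(\beta)=\beta$.

There is one event for each node, one for each arc, and one for the counter. The job in position $k$ imposes the following constraints.

- Every job imposes $x_u(k+1)=x_u(k)$ for all nodes $u$, and $x_{u_1}(k)\le x_{u_0}(k)-1$.
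- Item $g$ imposes $x_e(k+1)=x_e(k)$ for all $e$, including $e_0$. It also imposes $x_{u'}(k)\ge x_e(k)$ for each arc $e=(u,u')$ with $g(e)=g$.
- Separator $s_\beta$ imposes $x_e(k)=x_u(k)-\chi_e(\beta-1)$ and $x_e(k+1)=x_u(k)-\chi_e(\beta)$ for all $e$, including $e_0$, where $u$ is the tail of $e$.

The counter forces the next separator after $s_\beta$ to be $s_{\beta+1}$. At item $g$ we then have $x_e=x_u-\chi_e(\beta_g)$. The system thus reduces to $x_{u_1}\le x_{u_0}-1$ together with

$$x_{u'}\ge x_u-\chi_e(\beta_{g(e)})\qquad\text{for all arcs }e=(u,u').$$

It is solvable exactly when every source–sink path contains a false literal.

In that case, maximum path weights from $u_0$ give a solution with values in $[-\Omega,0]$, where $\Omega$ is $Q$ plus the number of nodes. Number the events and shift $x_i(k)$ by $(i+k)\Omega$. This changes only the constants in the modes, and the shifted solution satisfies (2). After adding (2), we have an SLDI with polynomially bounded entries. Its minimal makespan is finite exactly when the network can be blocked. By (4), this proves one implication.

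For the converse, encode an order by $J\lceil\log J\rceil=(1+o(1))\log J!$ bits, and fix a deadline $T$. The bits fail to describe an order meeting $T$ exactly when one of the following exists:

- an invalid or repeated job number;
- a closed walk of positive weight in the precedence graph, with at most $nJ$ arcs;
- a walk from $(1,1)$ to $(n,J)$ of weight greater than $T$, with at most $nJ$ arcs.

A switching network can guess and check such a witness. For a walk, it records the start, the current node, the number of steps and the weight so far. Before each step it reads the number of the job to which the arc belongs. For unary data this network has polynomial size, and polynomially many values of $T$ suffice. ∎

### 4.4 No-wait sections and batching

The following section of machines makes the delay of a job depend on a digit carried by its predecessor. It is in the spirit of the embeddings into no-wait shops in [3].

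**Lemma 10.** Suppose that each of $J'$ jobs has a digit $h_j\in[1,q]_{\mathbb Z}$ and numbers $v_j(1),\dots,v_j(q)\in[0,W]$. There is a no-wait shop with $2q+1$ machines in which

$$\mu(w)=3qW+2(J'-1)W+\sum_{k=2}^{J'}v_{w_k}(h_{w_{k-1}}).$$

*Proof.* Measure time from the entry of job $j$. For $a\in[1,q]_{\mathbb Z}$, let it enter machine $2a$ at time $(3a-2)W-v_j(a)$. Let it leave at time $3aW$ if $a=h_j$, and at time $(3a-1)W$ otherwise. The odd machines fill the gaps, up to the total length $3qW$. All gaps are nonnegative.

The least delay between consecutive jobs $j,j'$ is the maximum, over the machines, of the exit time of $j$ minus the entry time of $j'$. On machine $2h_j$ this difference is $2W+v_{j'}(h_j)$. On every other machine it is at most $2W$. Adding the delays and the length of the last job gives the formula. ∎

**Proposition 11.** For every $r\ge1$, an instance of $q$-Subset Sum reduces to deadline questions for at most $\binom{G+q^r}{G}$ shops, where $G=\lceil N/r\rceil$. Each shop has $G+q^r+3$ jobs and $4(q+1)r+14$ machines.

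*Proof.* Pad with zero lists, and split the lists into $G$ groups of $r$. A choice for group $g$ is a *label* $z_g\in[1,q]_{\mathbb Z}^r$. Let $W\ge1$ bound all entries, and let the target be $\theta\in[0,GrW]$. The required equation is equivalent to two inequalities: the chosen entries $a$ sum to at most $\theta$, and their complements $W-a$ sum to at most $GrW-\theta$.

The jobs are one item for each group, one *filler* for each label, and a *final* job. Let $J'$ be their number. Each job $j$ carries a label $\lambda_j$. A filler carries its own label, and the final job carries any label. We build one shop for each multiset of $G$ labels, distributing that multiset over the items in a fixed way. In an order, an item chooses the label of its predecessor.

For each of the two inequalities, build $r$ sections by Lemma 10. In section $\ell$, the digit of job $j$ is the $\ell$th digit of $\lambda_j$. The numbers of item $g$ are the entries of the $\ell$th list of group $g$, or their complements. All other jobs have zero numbers.

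Between consecutive sections insert a machine with zero processing times and an idle bound after every job except the final one. Waiting is allowed on both sides of it. If the final job is last, all jobs pass this machine at one instant. The makespan of the chain is then the sum of the makespans of its sections. If also a filler is first, this sum is a known constant plus the left-hand side of the inequality. Set the deadline accordingly.

Two further two-machine shops, each with deadline $J'-1$, fix the ends of the order. In the first, a designated filler has times $(0,J'-1)$ and all other jobs have $(1,0)$. This forces the filler to be first. In the second, the final job has times $(J'-1,0)$ and all other jobs have $(0,1)$. This forces it to be last. Join the four shops by Lemma 7. The number of machines is $2(2(q+1)r-1)+4+12$, as claimed.

An order meeting the deadline yields a solution, by construction. Conversely, let $(z_g)$ be a solution, and take the shop built for the multiset $\{z_g\}$. Draw an arc $z_g\to\lambda_g$ for each item $g$. Every label has equal indegree and outdegree, so the arcs split into closed trails.

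List the fillers, starting with the designated one. Insert the items of each trail after the filler whose label starts that trail, and append the final job. Every item $g$ now follows a job with label $z_g$, so all four deadlines are met. ∎

*Proof of Theorem 4.* For (a), take $r=\lfloor\log_q(N/\log^3N)\rfloor$. Then $J=(1+o(1))N\log q/\log N$, so $M=O(\log J)$ and $J!=q^{(1+o(1))N}$. The number of shops is at most $2^J=2^{o(N)}$. For (b), take $q=2$ and keep $r$ fixed. Then $J=N/r+O(1)$, and the number of shops is polynomial in $N$. ∎

### 4.5 Comparison of the regimes

Let $\sigma$ be the infimum of the exponents $\alpha$ for which Subset Sum has an $O^*(2^{\alpha N})$ algorithm. For shops, the results are as follows, up to polynomial factors.

| Machines | Upper bound | Lower bound | The lower bound assumes |
|---|---|---|---|
| fixed, large $M$ | $2^{O(MJ)}$ | $2^{\Omega(MJ)}$ | $\sigma>0$ |
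| $c_2\log J\le M=o(J)$ | $(J!)^{1/2+o(1)}$ | $(J!)^{\sigma-\varepsilon}$ | nothing beyond the definition of $\sigma$ |
| $M\ge J^{c(\varepsilon)}$ | $J!$ | $(J!)^{1-\varepsilon}$ | a monotone circuit |
| unrestricted | $J!$ | $(J!)^{1-\varepsilon}$ | the CNF hypothesis |

The bakery of [1] has a fixed number of machines. Treat each product type as one job, whose 28 events are those of its first and last product, and eliminate the other events as in Section 2.2. The proof of Theorem 5 uses (2) only through the consequence $x_1(1)\le x_i(k)\le x_n(J)$, which still holds. The factor $J!$ in [1] can thus be replaced by $c^J$ for a constant $c$. Our constant is very large, and we claim no practical gain at $J=11$.

## 5 Conclusions and future work

For shops with sufficiently many machines, exhaustive search over job orders has the optimal exponent among monotone circuits. Under the CNF hypothesis it has the optimal exponent among all algorithms. For small shops it can be improved, and batching ties the possible improvement to Subset Sum.

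Three gaps remain. We do not locate the transition between $n=o(J)$ and polynomially large $n$. The exponent $1/2$ is optimal only if the best exponent of $q$-Subset Sum tends to $1/2$ as $q$ grows, or for some other reason not established here. Finally, for SLDIs that are not lines, Theorems 4(b) and 5(a) differ by a factor $\log n$ in the exponent.

## Appendix

We first prove Proposition 9. The next lemma is the bottleneck counting method of Haken and Cook [16], in a form close to Jukna's criterion [17]. It is not new, and we include a proof for completeness. The method was applied to random clauses of logarithmic width in [18, 19]. Here the parameters are chosen to make the exponent approach 1.

Let $\mathcal U$ and $\mathcal V$ be families of subsets of $[1,d]_{\mathbb Z}$, each with a probability distribution. Identify $u\in\mathcal U$ with the binary input that is 0 exactly on $u$, and $v\in\mathcal V$ with the input that is 1 exactly on $v$. Let $p_r$ be the largest probability that a random $u$ contains a prescribed set of size $r$. Define $q_s$ in the same way for $\mathcal V$.

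**Lemma 12.** Suppose that a monotone circuit with $t$ gates has a larger output on every $v\in\mathcal V$ than on every $u\in\mathcal U$. Then, for all integers $r,s\ge2$,

$$t(2s)^rp_r+sp_1\ge1\qquad\text{or}\qquad t(2r)^sq_s\ge1.$$

*Proof.* We process the nodes of the circuit in topological order, deleting members of both families. At a node $f$, a *fence* for $u$ is a subset of $u$ that meets every surviving $v$ with $f(v)>f(u)$. A fence for $v$ is a subset of $v$ that meets every surviving $u$ with $f(u)<f(v)$. Deletions preserve fences.

We maintain that, at each processed node, every surviving $u$ has a fence of size less than $r$, and every surviving $v$ has one of size less than $s$. At an input $y_i$, the intersections with $\{i\}$ are such fences. At a constant, the empty set is one.

At a gate $f$, the inequality $f(v)>f(u)$ implies the same inequality at one of its two inputs. Taking unions therefore gives fences of sizes less than $2r$ and $2s$. Call $u$ *wide* if it has no fence of size less than $r$ at $f$.

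Let $I$ be a set of size less than $r$ that is contained in some wide $u$. Among the surviving $v$ disjoint from $I$, choose one with $f(v)$ largest. For each wide $u\supseteq I$, the set $I$ is not a fence. Hence the chosen $v$ exists and satisfies $f(v)>f(u)$. Each such $u$ therefore meets the fence of $v$, which has fewer than $2s$ elements and is disjoint from $I$.

Start from $I=\emptyset$ and branch on these elements $r$ times. We obtain at most $(2s)^r$ sets of size $r$ such that every wide $u$ contains one of them. The wide $u$ thus have probability at most $(2s)^rp_r$. Symmetrically, the wide $v$ have probability at most $(2r)^sq_s$. Deleting both restores the invariant.

If no $v$ survives at the output, the second inequality holds. Otherwise, the fence of a surviving $v$ meets every surviving $u$. These have probability at most $sp_1$, which gives the first inequality. ∎

*Proof of Proposition 9.* Put

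$$r=\left\lfloor\frac{\delta N}{\log 2N}\right\rfloor,\qquad\kappa=\left\lceil\frac{4\log 2N}{\delta^2}\right\rceil,\qquad s=N.$$

For large $N$ we have $(2N)^r\le2^{\delta N}$ and $\delta\kappa r\ge2N$. Choose $4N^2$ independent uniformly random sets of $\kappa$ variables, called *scopes*. The probability that some $r$ scopes together cover fewer than $(1-\delta)N$ variables is at most

$$2^N(4N^2)^r(1-\delta)^{\kappa r}\le2^{(1+2\delta)N}e^{-2N}<1.$$

Fix scopes for which this does not happen. List all $2^\kappa$ clauses on each scope, so that $d=4N^22^\kappa=N^{O(1/\delta^2)}$. Every assignment falsifies exactly one clause per scope.

Let $u$ be the set of clauses falsified by a uniformly random assignment. The corresponding input selects all other clauses, so it is satisfiable. We have $p_1=2^{-\kappa}$, and hence $sp_1\le1/2$. Any $r$ clauses that are false together come from different scopes, so they determine at least $(1-\delta)N$ variables. Thus $p_r\le2^{-(1-\delta)N}$.

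To draw $v$, select each clause independently with probability $1/(4N)$. The selection is satisfiable with probability at most

$$2^N\bigl(1-1/(4N)\bigr)^{4N^2}\le(2/e)^N\le1/2.$$

Condition on its being unsatisfiable. Then $q_s\le2(4N)^{-N}$.

The first alternative of Lemma 12 gives $t\ge2^{(1-2\delta)N-1}$. Since $r\le N$, the second gives $t\ge2^{N-1}$. ∎

We now turn to the algorithms. Part (a) of Theorem 5 extends the counting of critical paths used in [4] for three machines. With upper bounds, an event time may depend on later jobs, so we list candidate times in advance.

*Proof of Theorem 5(a).* Suppose that some order is consistent, and let $w$ be optimal. Take a tree of maximum-weight paths from the root $(1,1)$. Its path weights give a trajectory with $x_1(1)=0$ and $x_n(J)=\mu(w)$.

Fix a column $k$, and write $x(k)=\sum_jy_j$. Here the $i$th entry of $y_j$ is the total weight of the arcs belonging to job $j$ on the tree path to $(i,k)$. We show that $y_j$ lies in a small set $Y_j$ that can be computed from mode $j$ alone.

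Let $j=w_l$. Let $R$ consist of the root and the columns $k$, $l$ and $l+1$, omitting the last if $l=J$. Then $|R|\le3n+1$. Contract every tree arc whose head is outside $R$. The result is a tree on $R$ with the same ancestor relation. The tree arcs belonging to $j$ survive, since both their ends are in $R$.

Consequently, $y_j$ is determined by mode $j$ and three pieces of data:

- the contracted tree;
- the subset of its arcs that belong to $j$;
- one of constantly many cases, recording which of the columns coincide, which contains the root, and whether $l=J$.

Enumerating these data gives a set $Y_j$ of size $(2n)^{O(n)}$.

For a line, add to the original tree the paths running along the chosen columns. This graph is planar and stays planar under the contractions. Unlabelled planar graphs on $\nu$ nodes have codes of $O(\nu)$ bits that can be decoded in polynomial time [20]. A further $O(1)$ bits per node and edge mark the root, the directed tree arcs, and the column paths with their first nodes. These marks identify every node of $R$. For lines, $Y_j$ can therefore be listed in time $O^*(2^{O(n)})$.

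Let $X=\{\sum_jy_j:y_j\in Y_j\}$. This set contains every $x(k)$. Form a digraph on the pairs $(U,x)$, where $U$ is a proper subset of the jobs and $x\in X$. Draw an arc from $(U,x)$ to $(U\cup\{j\},x')$ if $j\notin U$ and $x,x'$ satisfy the inequalities of mode $j$ as consecutive vectors.

Search from all pairs $(\emptyset,x)$ with $x_1=0$. Consider the reachable pairs with $|U|=J-1$ in which $x$ satisfies the first line of (1) for the remaining job. Return the least $x_n$ among them, or $+\infty$ if there are none. Each such path describes a consistent trajectory, and the optimal trajectory is among them. The time is $O^*(2^J|X|^2)$, as required. ∎

Part (b) meets in the middle [13] and matches the two halves by dominance search, as was done for binary programming in [21]. The difficulty is that, with upper bounds, each half is described by about $n^2$ inequalities rather than by a vector. The next lemma, a vertical decomposition, reduces their number to $2n$.

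**Lemma 13.** Let $Z=\{z\in\mathbb R^n:z_i-z_l\ge L_{il}\text{ for all }i\ne l\text{ in }[0,n]_{\mathbb Z}\}$, where $z_0=0$ and $L$ is finite. For each of the $(n!)^2$ pairs of maps $p,p'$ with $p(i),p'(i)\in[0,i-1]_{\mathbb Z}$, one can compute in polynomial time a *prism*

$$\{z:\ z_{p(i)}+a_i\le z_i\le z_{p'(i)}+a'_i\ \text{ for all }i\in[1,n]_{\mathbb Z}\},$$

in such a way that the union of these prisms is $Z$.

*Proof.* The constraints involving $z_n$ are

$$\max_{l<n}(z_l+L_{nl})\le z_n\le\min_{l<n}(z_l-L_{ln}).$$

Keep only the terms with indices $p(n)$ and $p'(n)$. Add the requirements that they attain the maximum and the minimum, respectively. These requirements are difference constraints on $z_0,\dots,z_{n-1}$, and we merge them into $L$.

The new system implies the old one. Every solution of the old system solves the new one for some choice of $p(n),p'(n)$. Repeat with $z_{n-1},\dots,z_1$. The largest absolute value of an entry at most doubles in each step, so bit lengths stay polynomial. ∎

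We use the following result [22, Lemma 2.1]. For each fixed $\eta\in(0,1)$ there is a constant $c_\eta$ such that, given two lists of at most $K$ vectors in $\mathbb R^\Delta$, one can decide in time $O(c_\eta^\Delta K^{1+\eta})$ whether some vector of the first list is $\preceq$ some vector of the second.

*Proof of Theorem 5(b).* By binary search it suffices to test a deadline $T$. Let $h=\lfloor J/2\rfloor$, and try every set $U$ of $h$ jobs.

For an order $u$ of $U$, let $Z_u$ be the set of values $x(h+1)\in[0,T]^n$ that are compatible with $x_1(1)=0$ and the inequalities belonging to the jobs of $u$. For an order $u'$ of the other jobs, let $Z'_{u'}$ be the set of values $x(h+1)\in[0,T]^n$ that are compatible with $x_n(J)\le T$ and the inequalities belonging to the jobs of $u'$. The order $uu'$ meets $T$ exactly when these two sets intersect.

By Section 2.2, each set is either empty, and is then discarded, or has the form of Lemma 13. The matrix $L$ is computable in polynomial time, and it is finite because of the box $[0,T]^n$.

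Try all $(n!)^4$ choices of two pairs of maps. For a fixed choice, the intersection of the corresponding prisms is given by a system

$$\Phi z\preceq c(u)+c'(u').$$

The $4n\times n$ matrix $\Phi$ depends only on the maps. The vector $c(u)$ is supported on the first $2n$ rows, and $c'(u')$ on the others.

The intersection is bounded, so it is nonempty exactly when it has a vertex. Try each of the at most $16^n$ sets $\rho$ of $n$ linearly independent rows. In ordinary linear algebra, the candidate vertex is $\Phi_\rho^{-1}(c(u)+c'(u'))_\rho$. It is feasible exactly when

$$\Phi\Phi_\rho^{-1}c(u)_\rho-c(u)\ \preceq\ c'(u')-\Phi\Phi_\rho^{-1}c'(u')_\rho.$$

The left side depends only on $u$, and the right side only on $u'$. One dominance search in dimension $4n$, on lists of at most $\lceil J/2\rceil!$ vectors, therefore tests all pairs $u,u'$ at once. The total time is

$$O^*\!\left(2^J(n!)^4\,16^n\,c_\eta^{4n}\,(\lceil J/2\rceil!)^{1+\eta}\right)=O^*\!\left(n^{5n}(J!)^{1/2+\eta}\right).\qquad∎$$
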